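# A short proof of the generalization bound for least-square regularized regression with Markov chain samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Li and Xu bounded the excess error of least-square regularized regression trained on a uniformly ergodic Markov chain. Their proof combines a concentration theorem for dependent variables with a covering argument. We derive their bound from one elementary inequality for the hyperbolic cosine of a Hilbert norm. The proof quotes no concentration theorem and uses no coupling, covering or operator inverse. No constant is made worse, and the capacity assumption on the kernel is not needed.

*Keywords:* Least-square regularized regression; Uniformly ergodic Markov chain; Generalization; Hoeffding's inequality

## 1. Introduction

A regularized regression algorithm fits a function to finitely many observations, and a generalization bound says how well that function predicts new ones. For independent observations such bounds are classical (see e.g. [2,3]). Zou, Li and Xu [1] treated observations that form a uniformly ergodic Markov chain. Their main result [1, Theorem 3] is reached through a Hoeffding inequality [1, Theorem 1] and a uniform deviation bound [1, Theorem 2]. The argument imports the martingale difference estimate of Kontorovich and Ramanan [4] and the covering method of Cucker and Smale [3]. It then estimates the root of an equation to balance entropy against confidence.

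Other methods are available for parts of this argument. Glynn and Ormoneit [5] obtained a scalar Hoeffding inequality from the Poisson equation. Kontorovich and Weiss [6] and Paulin [7] proved bounded difference inequalities for Markov chains from mixing coefficients and couplings. Kachaiev [8] recently gave a short operator proof of Hoeffding's inequality under a spectral gap. Covering numbers were avoided by De Vito et al. [9] and Smale and Zhou [10] for independent samples, and by Mohri and Rostamizadeh [11] and Blanchard and Zadorozhnyi [12] for mixing samples. The work closest to ours is that of Kachaiev, Villa and Rosasco [13]. They solve the Poisson equation for Hilbert space valued functions of a uniformly ergodic chain, apply the martingale inequality of Pinelis [14], and insert the result into an operator analysis of the estimator.

We also work in a Hilbert space, but two observations make the argument shorter and self-contained. First, Hoeffding's lemma holds for uncentered random vectors in the form

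$$\mathrm E\cosh\|v+X\|\le e^{b^2/2}\cosh\|v+\mathrm EX\|\qquad\text{when }\|X\|\le b,$$

and Jensen's inequality reduces this to a single coin toss. Applying it once per sample proves [1, Theorem 1] for vectors, with the same constant. Second, the square loss is a linear function of one bounded random vector. The uniform deviation bound therefore follows from the Cauchy–Schwarz inequality.

Several ingredients are borrowed. We take the use of $\cosh\|\cdot\|$ from Pinelis [14], and the scalar estimate is Hoeffding's [15]. Kallenberg and Sztencel [16] reduced vector martingales to low dimension in a related spirit. Our martingale is Doob's, written as a finite version of the decomposition in [5,13]. Representing least squares through second-moment operators is standard [9,10]. What we contribute is the uncentered inequality above, which we have not seen stated elsewhere, and the resulting proof.

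Section 2 fixes the setting. Section 3 states the results and compares them with [1]. Section 4 contains the proofs, and Section 5 concludes.

## 2. Preliminaries

We keep the notation of [1].

### 2.1. The sampling process

Let $\{z_i\}_{i\ge1}$ be a Markov chain on a measurable space $(\mathcal Z,\mathcal S)$, with transition probabilities $P^n(\cdot|z)$ and stationary distribution $\pi$. Write $\|\nu_1-\nu_2\|_{TV}=\sup_{A\in\mathcal S}|\nu_1(A)-\nu_2(A)|$.

**Definition 1.** The chain is *uniformly ergodic* if, for some $\gamma<\infty$ and $\rho<1$,

$$\|P^n(\cdot|z)-\pi\|_{TV}\le\gamma\rho^n\qquad(z\in\mathcal Z,\ n\ge1).$$

Throughout, $\mathbf z=(z_1,\dots,z_m)$ comes from such a chain, and

$$A_m=\sum_{k=0}^{m-1}(2\gamma\rho)^k .$$

Under the standing assumption $\gamma\rho<1/2$ of [1], we have $A_m\le(1-2\gamma\rho)^{-1}$.

The samples have the common law $\pi$. This is the setting of [1], where they are drawn from the distribution defining the risk, and where the proof of Theorem 1 identifies the expectation of an empirical mean with the population mean. Other initial laws are treated in Remark 4.

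### 2.2. The regularized algorithm

Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^N$ is compact and $\mathcal Y\subset[-M,M]$. (If $|y|\le M$ holds only almost surely, set the functions $\xi$ in the proofs of Theorems 2 and 3 to zero where $|y|>M$.) The error and the empirical error of $f$ are

$$\mathcal E(f)=\int(f(x)-y)^2\,d\pi,\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

The target function $f^*$ minimizes $\mathcal E$.

Let $K$ be a Mercer kernel on $\mathcal X$ and $\mathcal H$ its reproducing kernel Hilbert space, which is separable. With $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, we have $f(x)=\langle f,K_x\rangle_K$ and $\|K_x\|_K\le\kappa$. We exclude the degenerate cases $\kappa=0$ and $M=0$. Put $\mathcal B_R=\{f\in\mathcal H:\|f\|_K\le R\}$. For $\lambda>0$ the algorithm returns

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H}\big\{\mathcal E_m(f)+\lambda\|f\|_K^2\big\}.\tag{1}$$

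## 3. Main results

Fix any $\widetilde f_\lambda\in\mathcal H$ that does not depend on the sample, and let

$$\widetilde D(\lambda)=\mathcal E(\widetilde f_\lambda)-\mathcal E(f^*)+\lambda\|\widetilde f_\lambda\|_K^2 .$$

By (1), $\mathcal E_m(f_{\mathbf z,\lambda})\le\mathcal E_m(\widetilde f_\lambda)+\lambda\|\widetilde f_\lambda\|_K^2$. This gives the usual decomposition (see [2])

$$\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le
\underbrace{\mathcal E_m(\widetilde f_\lambda)-\mathcal E(\widetilde f_\lambda)}_{T_1}
+\underbrace{\mathcal E(f_{\mathbf z,\lambda})-\mathcal E_m(f_{\mathbf z,\lambda})}_{T_2}
+\widetilde D(\lambda).\tag{2}$$

One concentration inequality controls both $T_1$ and $T_2$.

**Theorem 1.** *Let $\xi$ be a measurable map from $\mathcal Z$ to a real separable Hilbert space, with $\|\xi(z)\|\le B$ for all $z$. Let $\mu=\int\xi\,d\pi$. Then for every $\varepsilon>0$,*

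$$\operatorname{Prob}\Big\{\Big\|\frac1m\sum_{i=1}^m\xi(z_i)-\mu\Big\|\ge\varepsilon\Big\}\le2\exp\Big\{\frac{-m\varepsilon^2}{2B^2A_m^2}\Big\}.$$

**Theorem 2.** *For all $R>0$ and $\varepsilon>0$,*

$$\operatorname{Prob}\Big\{\sup_{f\in\mathcal B_R}|\mathcal E(f)-\mathcal E_m(f)|\ge\varepsilon\Big\}\le2\exp\Big\{\frac{-m\varepsilon^2}{2(\kappa R+M)^4A_m^2}\Big\}.$$

**Remark 1.** For real-valued $\xi$, Theorem 1 is exactly [1, Theorem 1]. The bound in [1, Theorem 2] has a covering number as an extra factor. It also has $8C_1^2$ in place of $2(\kappa R+M)^4$, where $C_1=(\kappa R+M)\max\{\kappa R,M\}$. Since $(\kappa R+M)^2\le2C_1$, Theorem 2 implies that bound.

The generalization bound is as follows.

**Theorem 3.** *Let $\eta\in(0,1)$ and $R>0$. Outside an event of probability at most $\eta$, every sample with $\|f_{\mathbf z,\lambda}\|_K\le R$ satisfies*

$$\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le
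A_m\Big(\kappa\sqrt{\widetilde D(\lambda)/\lambda}+M\Big)^2\sqrt{\frac{2\ln(2/\eta)}m}
+2A_m(\kappa R+M)^2\sqrt{\frac{\ln(2/\eta)}m}+\widetilde D(\lambda).\tag{3}$$

*If $R\ge M/\sqrt\lambda$, the condition $\|f_{\mathbf z,\lambda}\|_K\le R$ holds automatically.*

**Remark 2.** In [1, Theorem 3] it is assumed that $R\ge M$ and that the uniform covering numbers of $\mathcal B_1$ satisfy $\ln\mathcal N(\varepsilon)\le C_s\varepsilon^{-s}$. The bound there is (3) with its middle term replaced by $4(\kappa+1)R^2\varepsilon(m,\eta)$, where $C_2=\max\{\kappa,1\}$ and

$$\varepsilon(m,\eta)=\max\Big\{C_2A_m\Big[\frac{\ln(2/\eta)}m\Big]^{\frac12},\ \Big[\frac{2^sC_sC_2^2A_m^2}m\Big]^{\frac1{2+s}}\Big\}.$$

For $R\ge M$ we have

$$2(\kappa R+M)^2\le2(\kappa+1)^2R^2\le4(\kappa+1)C_2R^2 .$$

Hence (3) implies the bound of [1], even with the second entry of the maximum deleted.

**Remark 3.** The condition $\|f_{\mathbf z,\lambda}\|_K\le R$ is missing from the printed statement of [1, Theorem 3], but its proof imposes it through the set $W(R)$. The condition cannot be dropped.

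To see this, take $\mathcal X=[0,1]$, $K(x,x')=xx'$ and $m=M=R=1$. Let $x$ be uniform on $\{\delta,1\}$ with $0<\delta<1$, let $y$ be an independent fair sign, and let $\lambda=\delta^2$. With $\widetilde f_\lambda=f^*=0$, the bound of [1] does not depend on $\delta$. With probability $1/2$, however, $x_1=\delta$. Then $f_{\mathbf z,\lambda}(x)=y_1x/(2\delta)$, whose excess error is at least $1/(8\delta^2)$. The unrestricted statement thus fails for $\eta<1/2$ and small $\delta$.

A learning rate, and hence consistency, follows at once.

**Proposition 1.** *Suppose that $\widetilde D(\lambda)\le C_0\lambda^\beta$ for $0<\lambda\le1$, where $0<\beta\le1$. Choose any $s\ge0$ and put $\lambda=m^{-1/((1+\beta)(2+s))}$. Then for each $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le\big(CA_m\sqrt{\ln(2/\eta)}+C_0\big)\,m^{-\frac{\beta}{(1+\beta)(2+s)}},$$

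*where $C=\sqrt2(\kappa\sqrt{C_0}+M)^2+2(\kappa+1)^2M^2$.*

This is the rate of [1, Proposition 1]. Here $s$ is a free parameter, so the best choice $s=0$ is allowed for every Mercer kernel.

## 4. Proof of main results

We need one lemma.

**Lemma 1.** *Let $X$ be a random vector in a real separable Hilbert space with $\|X\|\le b$, where $b>0$. Then for every fixed vector $v$,*

$$\mathrm E\cosh\|v+X\|\le e^{b^2/2}\cosh\|v+\mathrm EX\|.$$

**Proof.** Write $v=au$ with $a\ge0$ and $\|u\|=1$. Since $|\langle u,X\rangle|\le b$, we can toss a coin $\zeta\in\{-b,b\}$ with $\mathrm E[\zeta\,|\,X]=\langle u,X\rangle$. Then

$$\|v+X\|^2\le a^2+2a\langle u,X\rangle+b^2=\mathrm E\big[(a+\zeta)^2\,\big|\,X\big].$$

The function $q\mapsto\cosh\sqrt q=\sum_{k\ge0}q^k/(2k)!$ is increasing and convex on $[0,\infty)$. So Jensen's inequality gives

$$\mathrm E\cosh\|v+X\|\le\mathrm E\cosh(a+\zeta).$$

Let $\psi(t)=\ln\mathrm Ee^{t(a+\zeta)}$. Then $\psi(0)=0$ and $\psi'(0)=c$, where $c=\langle u,v+\mathrm EX\rangle$. Also $\psi''(t)$ is the variance of $\zeta$ under the law reweighted by $e^{t\zeta}$, so $\psi''\le b^2$. By Taylor's formula, $\psi(\pm1)\le\pm c+b^2/2$. Therefore

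$$\mathrm E\cosh(a+\zeta)=\tfrac12\big(e^{\psi(1)}+e^{\psi(-1)}\big)\le e^{b^2/2}\cosh c\le e^{b^2/2}\cosh\|v+\mathrm EX\|.\qquad\square$$

**Proof of Theorem 1.** For a bounded measurable vector-valued function $h$, put

$$Qh(z)=\int h\,dP(\cdot|z)-\int h\,d\pi .$$

Definition 1 with $n=1$ gives $\|Qh\|_\infty\le2\gamma\rho\|h\|_\infty$, and invariance of $\pi$ gives $\int Qh\,d\pi=0$. Define $h_m=\xi$ and $h_{i-1}=\xi+Qh_i$ for $i=m,\dots,2$. By backward induction,

$$\int h_i\,d\pi=\mu,\qquad\|h_i\|_\infty\le B\sum_{k=0}^{m-i}(2\gamma\rho)^k\le b:=BA_m .$$

Set $S_0=0$ and

$$S_i=\sum_{j<i}\xi(z_j)+h_i(z_i)-i\mu\qquad(1\le i\le m),$$

so that $S_m=\sum_{j=1}^m\xi(z_j)-m\mu$.

Given $z_1,\dots,z_{i-1}$, the vector $S_i$ is a fixed vector plus $h_i(z_i)$, which has norm at most $b$. The conditional mean of $S_i$ is $S_{i-1}$. For $i=1$ this holds because $z_1$ has law $\pi$. For $i\ge2$ it follows from the Markov property:

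$$\mathrm E[h_i(z_i)\,|\,z_1,\dots,z_{i-1}]=Qh_i(z_{i-1})+\mu=h_{i-1}(z_{i-1})-\xi(z_{i-1})+\mu .$$

For $t>0$, apply Lemma 1 conditionally with $X=th_i(z_i)$, and take expectations:

$$\mathrm E\cosh\|tS_i\|\le e^{t^2b^2/2}\,\mathrm E\cosh\|tS_{i-1}\|.$$

Thus $\mathrm E\cosh\|tS_m\|\le e^{mt^2b^2/2}$. Since $\cosh r\ge e^r/2$, Markov's inequality yields

$$\operatorname{Prob}\{\|S_m\|\ge m\varepsilon\}\le2\exp\{-tm\varepsilon+mt^2b^2/2\}.$$

Take $t=\varepsilon/b^2$. $\square$

**Proof of Theorem 2.** For $z=(x,y)$ and $f\in\mathcal B_R$, define two vectors of $\mathcal H\oplus\mathbb R$:

$$u_z=\Big(\sqrt{R/\kappa}\;K_x,\ \frac y{\sqrt M}\Big),\qquad w_f=\Big(\sqrt{\kappa/R}\;f,\ -\sqrt M\Big).$$

Both have squared norm at most $\kappa R+M$, and $\langle w_f,u_z\rangle=f(x)-y$.

In the Hilbert tensor square of $\mathcal H\oplus\mathbb R$ we have $\langle w\otimes w,u\otimes u\rangle=\langle w,u\rangle^2$ and $\|u\otimes u\|=\|u\|^2$. Put $\xi(z)=u_z\otimes u_z$ and $\mu=\int\xi\,d\pi$. Then $(f(x)-y)^2=\langle w_f\otimes w_f,\xi(z)\rangle$, and so

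$$|\mathcal E_m(f)-\mathcal E(f)|=\Big|\Big\langle w_f\otimes w_f,\ \frac1m\sum_{i=1}^m\xi(z_i)-\mu\Big\rangle\Big|
\le(\kappa R+M)\Big\|\frac1m\sum_{i=1}^m\xi(z_i)-\mu\Big\|.$$

The right side does not depend on $f$. Apply Theorem 1 with $B=\kappa R+M$ and with $\varepsilon/(\kappa R+M)$ in place of $\varepsilon$. $\square$

**Proof of Theorem 3.** Write $L=\ln(2/\eta)$ and $H=\big(\kappa\sqrt{\widetilde D(\lambda)/\lambda}+M\big)^2$. Since $\lambda\|\widetilde f_\lambda\|_K^2\le\widetilde D(\lambda)$, the loss $(\widetilde f_\lambda(x)-y)^2$ lies in $[0,H]$. Theorem 1, with $\xi(z)=(\widetilde f_\lambda(x)-y)^2-H/2$ and $B=H/2$, gives

$$\operatorname{Prob}\big\{T_1\ge A_mH\sqrt{2L/m}\big\}\le2e^{-4L}=\eta^4/8 .$$

Theorem 2 gives

$$\operatorname{Prob}\big\{f_{\mathbf z,\lambda}\in\mathcal B_R\ \text{ and }\ T_2\ge2A_m(\kappa R+M)^2\sqrt{L/m}\big\}\le2e^{-2L}=\eta^2/2 .$$

These probabilities sum to less than $\eta$. Outside the two events, (2) gives (3) whenever $f_{\mathbf z,\lambda}\in\mathcal B_R$.

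Finally, comparing with $f=0$ in (1) shows that $\lambda\|f_{\mathbf z,\lambda}\|_K^2\le\mathcal E_m(0)\le M^2$. This is the last assertion. $\square$

**Proof of Proposition 1.** Take $R=M/\sqrt\lambda$ in Theorem 3. Since $\lambda\le1$ and $\widetilde D(\lambda)\le C_0$, the first two terms of (3) sum to at most $CA_m\sqrt{\ln(2/\eta)}/(\lambda\sqrt m)$. The claim follows from $m^{-1/2}\le m^{-1/(2+s)}=\lambda^{1+\beta}$. $\square$

**Remark 4.** The same proofs give two extensions.

(i) *Arbitrary initial law.* The law of $z_1$ enters the proof of Theorem 1 only at the step $i=1$. For any initial law we have $\|S_1\|\le2b$, so $\cosh\|tS_1\|\le e^{2t^2b^2}$ and $\mathrm E\cosh\|tS_m\|\le e^{(m+3)t^2b^2/2}$. Theorems 1 and 2 therefore hold with their exponents multiplied by $m/(m+3)$. Theorem 3 then holds with the denominators $m$ in (3) replaced by $m^2/(m+3)$. For $m\ge9$ it holds unchanged, because the two exceptional probabilities sum to at most $2e^{-3L}+2e^{-3L/2}\le(1/4+1/\sqrt2)\,\eta<\eta$.

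(ii) *Arbitrary $\gamma$ and $\rho$.* We have $h_i=\sum_{k=0}^{m-i}Q^k\xi$, and $Q^k\xi(z)=\int\xi\,dP^k(\cdot|z)-\mu$ for $k\ge1$. Hence $\|Q^k\xi\|_\infty\le2\gamma\rho^kB$ for $k\ge1$, and $A_m$ may be replaced everywhere by $1+2\gamma\rho/(1-\rho)$. The rates thus hold without the restriction $\gamma\rho<1/2$. A similar observation for scalar functions on countable spaces appears in [6].

## 5. Conclusions

The concentration inequality, the uniform deviation bound and the generalization bound of [1] all follow from Lemma 1, a backward recursion and the Cauchy–Schwarz inequality. The proof works on general state spaces, keeps or improves the constants, and needs no capacity assumption.

The proof of Theorem 2 relies on the loss being quadratic. The argument also uses no variance information, so we make no claim that the rate in Proposition 1 is optimal. It would be of interest to find an equally short proof of fast rates.
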